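# Stackelberg Independence and Linear Demand: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinnosaar (2019) showed that if Stackelberg leaders ignore the number of their followers, for every number of leaders and every common constant marginal cost, then demand is linear. I give a short, self-contained proof. It assumes that inverse demand is continuously differentiable and strictly decreasing until it reaches zero, and it applies to any pure-strategy equilibrium. Letting the number of followers grow in the leaders' rescaled profits shows that certain chords of the demand curve are tangents, and the mean value theorem then gives linearity. I also give short proofs of the converse and, for interior equilibria, of the companion results on non-identical firms and on quadratic payoffs with strategic interaction.

*JEL*: C72, C73, D43, L13

*Keywords*: Stackelberg independence, sequential oligopoly, linear demand

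## 1 Introduction

When can an early entrant choose its capacity without forecasting how many rivals will follow? With linear demand and a common constant marginal cost, it always can. Hinnosaar (2019) calls this property Stackelberg independence. His central result is the converse: if the property holds in all two-period games and at all cost levels, then demand is linear. Does one have to solve the game with non-linear demand to see this?

In this paper, I show that one does not. Let inverse demand $P$ be continuously differentiable and strictly decreasing until it reaches zero, and let $q$ be the competitive quantity at marginal cost $c$. The proof has three steps.

1. Suppose the leaders produce $Y<q$ in total. The followers' first-order conditions show that the final margin, multiplied by the number of followers, tends to $-P'(q)(q-Y)$. This is linear in $Y$.
2. If $P'(q)<0$, then $n$ leaders who ignore their followers must therefore play the linear Cournot equilibrium, with $Y=nq/(n+1)$. They also play a Cournot equilibrium for the true demand, since they might have no followers. Together these facts say that the chord of $P$ over $[Y,q]$ has slope $P'(Y)$.
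3. By the mean value theorem, the slope $P'(Y)$ occurs again to the right of $Y$. Applying this at the last point where a given slope occurs shows that $P'$ is constant.

The theorem is Hinnosaar's, and so is the plan of comparing no followers with very many followers. The chord relation in step 2 is a form of his equilibrium condition. He also explains the limit informally by the local linearity of demand near $q$. What I change is how the relation is derived and how it is solved.

His derivation imports the equilibrium characterization of Hinnosaar (2018) and takes its limit with the help of two inductive lemmas. This requires differentiating the followers' reaction, and hence more than one derivative of $P$. I take the limit in the leaders' profits, so the reaction need not be unique or even continuous. He then solves the relation by combining the cases of one, two, three and infinitely many leaders, iterating a halving identity, and extending the result from the lower half of the demand curve to the upper half. Step 3 replaces all of this. My comparisons and numbering refer to the March 2019 version of his paper.

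The linear model has a longer history, including Daughety (1990), Anderson and Engers (1992), and Julien, Musy, and Saïdi (2011). Boyer and Moreaux (1986) and Robson (1990) study the convergence of sequential oligopolies to perfect competition. The followers' joint reaction under general demand is analyzed by Sherali, Soyster, and Murphy (1983) and Sherali (1984), and adding up first-order conditions is a standard device. The proofs below invoke no result from this literature.

Section 2 sets up the game and solves the linear case. Section 3 carries out steps 1 and 2. Section 4 states the main theorem and the companion results, and Section 5 discusses their scope. Appendix A collects the proofs; the necessity of linear demand rests only on A.2–A.4.

## 2 The Standard Model

Firms move in periods $1,\dots,T$. The $n_t$ firms of period $t$ observe earlier output and choose quantities $x_i\ge0$ simultaneously. Let $X_t$ be the output up to and including period $t$, with $X_0=0$ and $X=X_T$. Firm $i$ earns $x_i[P(X)-c]$, and I call $P(X)-c$ the *margin*. An equilibrium is a pure-strategy subgame-perfect equilibrium.

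Write $(n,m)$ for the two-period game with $n\ge1$ leaders and $m\ge0$ followers.

**Definition 1** (Stackelberg independence). Independence holds at $(c,n)$ if there is a profile $(x_1,\dots,x_n)$ such that, for every $m\ge0$, the leaders choose this profile in some equilibrium of the game $(n,m)$ with marginal cost $c$.

This is Hinnosaar's two-period requirement, worded so that it does not presume a unique equilibrium.

In the *standard model*, the margin equals $a(q-X)$ for $X\le q$ and is negative for $X>q$, where $a,q>0$.

### 2.1 Example

Suppose a single leader produces $x<q$. Each of $m$ followers then produces $(q-x)/(1+m)$, and the leader earns $ax(q-x)/(1+m)$. The number of followers only rescales this profit, so the leader chooses $q/2$.

### 2.2 Equilibria

The same reasoning works when arrivals are uncertain. Let $(n_1,\dots,n_T)$ be exogenous and random. A firm of period $t$ knows $n_t$ and holds an arbitrary belief about later arrivals, which may depend on what it has observed. After every history, it maximizes expected profit given the quantities of the other firms in its period and the strategies of later firms.

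**Proposition 1** (Linearity is Sufficient). *In the standard model, for any beliefs, the equilibrium is unique. Each firm of period $t$ produces $q/\prod_{s\le t}(1+n_s)$, and total output is $q-q/\prod_{s\le T}(1+n_s)$.*

This is Hinnosaar's Proposition 1. Appendix A.1 gives the usual backward induction.

## 3 Many Followers and Stackelberg Independence

I now allow general demand.

**Assumption 1.** For some $\overline X>0$, the function $P$ is strictly decreasing and continuously differentiable on $[0,\overline X]$, and $P(X)=0$ for $X\ge\overline X$.

Throughout this section, Assumption 1 holds and $0<c<P(0)$. The competitive quantity $q\in(0,\overline X)$ is defined by $P(q)=c$.

### 3.1 Competitive Limits

**Lemma 1** (The Rescaled Margin). *Suppose a quantity $Y\in[0,q)$ is already on the market, and $m\ge1$ further firms choose simultaneously.*

*(i) In every pure Nash equilibrium, total output $X$ is below $q$, and each of the $m$ firms satisfies*
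$$P(X)-c=-P'(X)\,x_j. \tag{1}$$

*(ii) If $X^m$ is total output in any such equilibrium with $m$ firms, then*
$$\lim_{m\to\infty} m\,[P(X^m)-c]=-P'(q)\,(q-Y). \tag{2}$$

Equation (2) comes from adding up (1); see Appendix A.2. For a single leader producing $x<q$, it says that $m$ times the leader's profit tends to $-P'(q)\,x(q-x)$. When $P'(q)<0$, this is a positive multiple of the profit in Section 2.1.

### 3.2 Stackelberg Independence

A quantity that is optimal for every $m$ remains optimal in this limit. Comparing the limit with the case $m=0$ gives the following relation, proved in Appendix A.3.

**Proposition 2** (Chords are Tangents). *Suppose that independence holds at $(c,n)$ and that $P'(q)<0$. Then the leaders' total output is $Y=nq/(n+1)$, and*
$$\frac{P(q)-P(Y)}{q-Y}=P'(Y). \tag{3}$$

## 4 Necessary Conditions

### 4.1 Linearity

**Theorem 1** (Linearity is Necessary and Sufficient). *Under Assumption 1, independence holds at $(c,n)$ for all $c\in(0,P(0))$ and all $n\ge1$ if and only if $P(X)=a(\overline X-X)$ on $[0,\overline X]$ for some $a>0$.*

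The "only if" part contains Hinnosaar's Proposition 3. He assumes independence at all $c\ge0$, together with interiority and second-order conditions, so his hypotheses imply mine. The conclusion gives $P(X)-c=a(q-X)$ with $q=\overline X-c/a$, which is his conclusion.

The idea of Appendix A.4 is that $c$ and $n$ can be chosen to put $Y$ anywhere in $(0,\overline X)$, with $q$ just to its right. Equation (3) then prevents $Y$ from being the last point at which $P$ has a given negative slope.

### 4.2 A Non-Linear Example

One cost level would not be enough. Take $P(X)=1+(1-X)^3$ on $[0,2]$ and $c=1$, so that $q=1$. Margins of this power type appear in Anderson and Engers (1992).

If the leaders produce $Y<1$, each follower produces $(1-X)/3$, so $1-X=(1-Y)/(1+m/3)$. Leader $i$ earns $x_i(1-Y)^3/(1+m/3)^3$. Hence independence holds at this cost for every $n$, although demand is not linear. A single leader produces $1/4$ rather than $q/2$, so the example also shows why Proposition 2 needs $P'(q)<0$.

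### 4.3 Identical Firms

The remaining two results are Hinnosaar's Propositions 4 and 5. Like him, I restrict attention here to *interior* equilibria: quantities are positive and are obtained by backward induction on the first-order conditions.

Let arrivals be deterministic, and let firm $i$ earn $a_ix_i(q_i-X)$ with $a_i>0$.

**Proposition 3** (A Common Competitive Quantity). *Add one firm with parameter $q$ in a new period $T+1$. If both games have interior equilibria and the original firms' quantities are the same in both, then $q_i=q$ for every $i$.*

Appendix A.5 compares each firm's first-order conditions in the two games.

### 4.4 Quadratic Payoffs

Linear marginal costs, differentiated goods and externalities are covered by the payoff
$$\pi_i=\alpha_0+\alpha_1x_i-\frac{\alpha_2}{2}x_i^2+(\beta_1-\beta_2x_i)\sum_{j\ne i}x_j,\qquad \alpha_2>0. \tag{4}$$

**Proposition 4** (Only the Standard Quadratic Payoff). *Let $\beta_2\neq0$. Suppose that for $n=1$ and for $n=2$, the games $(n,0)$ and $(n,1)$ have interior equilibria with the same leaders' quantities. Then $\alpha_2=2\beta_2$ and $\beta_1=0$, so $\pi_i=\alpha_0+\beta_2x_i(\alpha_1/\beta_2-X)$.*

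The calculation is in Appendix A.6. Hinnosaar requires independence to hold non-trivially, and this has to be read as excluding $\beta_2=0$. In that case each firm has a dominant quantity, and independence holds for all $\alpha_2>0$ and all $\beta_1$.

## 5 Discussion

The proof of Theorem 1 never uses a leader's first-order condition in a game with followers. It compares the leader's profit with the profit from a single deviation. This is why one continuous derivative of demand is enough, and why no concavity or uniqueness is needed. The argument also uses only part of the hypothesis: arbitrarily large $n$ and, for each such $n$, the case $m=0$ and arbitrarily large $m$.

Hinnosaar's Proposition 2 describes competitive limits in games with any number of periods. The characterization of linear demand turns out not to need that result, and I have not reproved it. Nor have I considered mixed strategies.

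## A Proofs

### A.1 Proof of Proposition 1

Write $u^+=\max\{u,0\}$. I claim that after any history, each firm of period $t$ produces $(q-X_{t-1})^+/(1+n_t)$. Suppose this holds in all periods after $t$.

If $X_t\le q$, each later period $s$ divides the gap to $q$ by $1+n_s$. Firm $i$ of period $t$ therefore expects the margin $w_i(q-X_t)$, where $w_i=a\,\mathbb E_i\prod_{s>t}(1+n_s)^{-1}>0$. If $X_t>q$, the margin is negative.

So the firm's unique best reply is $r^+/2$, where $r=q-(X_t-x_i)$ is the gap left by the other firms up to period $t$. Equivalently, $x_i=(q-X_t)^+$. All firms of the period thus choose the same $x$, and $x=(q-X_{t-1}-n_tx)^+$ has the claimed value as its only solution.

Starting from $X_0=0$ gives $x_i=q-X_t=q/\prod_{s\le t}(1+n_s)$. ∎

### A.2 Proof of Lemma 1

(i) If $X\ge q$, one of the $m$ firms has positive output, because $Y<q$. It gains by producing nothing if $X>q$, and by halving its output if $X=q$. Hence $X<q$. Each firm can then earn a positive profit with a small output, so $x_j>0$, and (1) is its first-order condition.

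(ii) Adding (1) over the $m$ firms gives
$$m\,[P(X^m)-c]=-P'(X^m)\,(X^m-Y).$$
The right side is bounded, so $P(X^m)\to c$ and hence $X^m\to q$. By continuity of $P'$, the right side tends to $-P'(q)(q-Y)$. ∎

### A.3 Proof of Proposition 2

Let $(x_1,\dots,x_n)$ be the profile in Definition 1, and let $Y$ be its sum. Taking $m=0$ shows that the profile is a Cournot equilibrium. Lemma 1(i), applied to the $n$ leaders in an empty market, gives $Y<q$ and
$$P(Y)-P(q)=-P'(Y)\,x_i\quad\text{for all } i. \tag{5}$$

Fix a leader $i$ and put $r=q-Y+x_i>0$. The leaders' total falls short of $q$ by $r-x_i>0$. If $i$ deviates to $r/2$, it falls short by $r/2>0$. Lemma 1(ii) therefore applies to the followers' play after both histories.

The deviation is unprofitable for every $m$. Multiply both profits by $m$, let $m\to\infty$, and divide by $-P'(q)>0$. This gives
$$x_i(r-x_i)\ge (r/2)^2,\qquad\text{that is,}\qquad (x_i-r/2)^2\le0.$$
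So $x_i=r/2$, which means $x_i=q-Y$. Summing over $i$ gives $Y=nq/(n+1)$, and substituting $x_i=q-Y$ in (5) gives (3). ∎

### A.4 Proof of Theorem 1

Sufficiency follows from Proposition 1. For necessity, let $\sigma<0$ be any negative value that $P'$ takes on $(0,\overline X)$. Since $P'$ is continuous, there is a largest $Y\in(0,\overline X]$ with $P'(Y)=\sigma$.

Suppose $Y<\overline X$. Choose $n$ so large that $q=Y+Y/n$ satisfies $q<\overline X$ and $P'(q)<0$, and set $c=P(q)$. Then $Y=nq/(n+1)$, so by Proposition 2 the chord of $P$ over $[Y,q]$ has slope $\sigma$. The mean value theorem gives a point of $(Y,q)$ where $P'=\sigma$, contradicting the choice of $Y$.

Hence $Y=\overline X$ and $\sigma=P'(\overline X)$. On $(0,\overline X)$, the continuous function $P'\le0$ can therefore take only the values $0$ and $P'(\overline X)$, so it is constant. Since $P$ is strictly decreasing and $P(\overline X)=0$, we get $P(X)=a(\overline X-X)$ with $a>0$. ∎

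### A.5 Proof of Proposition 3

Let $K_t=\prod_{s>t}(1+n_s)$. I claim that final output $X$ is an affine function of $X_t$ with slope $1/K_t$. This is clear for $t=T$. If it holds for $t$, the first-order condition of firm $i$ in period $t$ is
$$x_i=K_t(q_i-X). \tag{6}$$
Summing (6) over the period and using $X_t=K_tX+\text{const}$ gives $X_{t-1}=K_t(1+n_t)X+\text{const}$. The claim follows by induction, so (6) holds in every period.

Now let $X$ be equilibrium output in the original game. The added firm doubles each $K_t$. Since the other quantities are unchanged, it raises total output to $(q+X)/2$. Applying (6) in both games,
$$K_t(q_i-X)=2K_t\Big(q_i-\frac{q+X}{2}\Big),$$
which gives $q_i=q$. ∎

### A.6 Proof of Proposition 4

Let $Y$ be the leaders' total. With no follower, leader $i$'s first-order condition is
$$\alpha_1-\beta_2Y=(\alpha_2-\beta_2)x_i. \tag{7}$$
A single follower produces $z=(\alpha_1-\beta_2Y)/\alpha_2$. By (4), its presence adds $(\beta_1-\beta_2x_i)z$ to leader $i$'s payoff. The leaders' quantities are unchanged, so the derivative of this term with respect to $x_i$ must vanish:
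$$-\beta_2z-\frac{\beta_2}{\alpha_2}(\beta_1-\beta_2x_i)=0.$$
Since $\beta_2\ne0$, and $\alpha_2z=(\alpha_2-\beta_2)x_i$ by (7), this reduces to
$$(\alpha_2-2\beta_2)x_i+\beta_1=0. \tag{8}$$

If $\alpha_2\ne2\beta_2$, then (8) makes every leader produce the same $x>0$ for both $n=1$ and $n=2$. Subtracting the two instances of (7) gives $\beta_2x=0$, a contradiction. Hence $\alpha_2=2\beta_2$, and (8) gives $\beta_1=0$. ∎
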